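\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{Internal stabilization of an underactuated linear parabolic system:\\ a short proof via observability matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kitsos and Fridman gave an explicit feedback that stabilizes, at any prescribed rate, a cascade of $m$ heat equations with possibly distinct diffusion coefficients and with internal actuators in the first equation only. The subdiagonal couplings must be nonzero, and the actuators must act invertibly on the slow modes. We give a short proof of their theorem, for the same feedback. The state transformation, originally computed entry by entry from a family of generalized Sylvester equations, is shown to be the quotient of two triangular observability matrices. A second quotient of the same kind solves the design matrix inequality explicitly. The decay estimate then follows by variation of constants.
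\end{abstract}

\section{Introduction}

When a parabolic system has fewer actuated components than equations, the remaining components can be reached only through the coupling. The controllability of such systems is surveyed in \citet{AK11}. For a cascade of $m$ heat equations actuated internally in its first component, \citet[Proposition 1]{KF22} constructed a feedback with any prescribed decay rate. Their design requires a single linear matrix inequality (LMI) of size $m$, however many modes have to be stabilized. The difficulty is that distinct diffusion coefficients make the modal matrices differ by more than multiples of the identity. They overcome it by a change of coordinates that is polynomial in the Sturm--Liouville eigenvalue.

Their proof has three parts. The coefficients of the polynomial are obtained from generalized Sylvester equations by an elimination with three nested loops. Decay is proved with a weighted Lyapunov functional, whose constants are tuned through two auxiliary LMIs. Feasibility of the design LMI is deduced from the stabilization of controllable pairs. The journal version, \citet{KF24}, allows general separated boundary conditions and keeps both the elimination and the Lyapunov method. The transformation is used again in \citet{KKF23} for three semilinear equations. We know of no other proof that this feedback is stabilizing for general $m$.

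In the present note, both algebraic parts are derived from the formula
\[
T(X)=\mathcal O(Q)^{-1}\mathcal O(X),
\]
where $Q$ is the coupling matrix and $\mathcal O(X)$ is the observability matrix of $X$ from the last coordinate. A one-line computation shows that $QT(X)$ and $T(X)X$ agree outside the actuated row whenever $X-Q$ is diagonal. One choice of $X$ gives the transformation of Kitsos and Fridman, and another solves their LMI. Neither the elimination nor the pole placement theorem is needed. Since the slow modes evolve independently of the fast ones, the Lyapunov functional can be replaced by one scalar integral. Beyond elementary facts, we use only the Sturm--Liouville eigenbasis and the standard well-posedness result recalled in Section~\ref{sec:problem}.

The theorem and the feedback are due to Kitsos and Fridman, and our tools are classical. Lemma~\ref{lem:T} is an instance of the reduction of a single-input pair to companion form \citep{Br70}. The same row vectors underlie the formula of \citet{Ac72}; see \citet{MP82} and \citet{Da87} for pole assignment in Hessenberg form, and \citet{So85} for systems depending on a parameter. Feedback equivalence of a matrix with a scalar shift of itself, which we use for the LMI, is the finite-dimensional model of backstepping; see \citet{Co15} and \citet{BH25}. The treatment of the fast modes follows \citet{Tr75}. Our contribution is to identify the Sylvester transformation with the quotient above, and to obtain from this a short proof of the whole theorem.

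Section~\ref{sec:problem} recalls the system and the Sylvester equations. Section~\ref{sec:transformation} contains the transformation, the main result and its proof. An example is computed in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent\textit{Notation:} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|$ for the $L^2$ norm on $(0,L)$, and $\Sym(A)=(A+A^\top)/2$. The symbols $\col$ and $\diag$ arrange blocks vertically and diagonally. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$, and $V_k$ is the span of the row vectors $e_k^\top,\dots,e_m^\top$. Inequalities between symmetric matrices are in the sense of quadratic forms.

\section{Problem statement}\label{sec:problem}

\subsection{System and requirements}

The state $z(t,x)\in\mathbb R^m$ satisfies, for $t>0$ and $0<x<L$,
\begin{equation}\label{sys}
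\begin{gathered}
z_t=Dz_{xx}+Qz+B\sum_{j=1}^N b_j(x)u_j(t),\\
\gamma_{11}z(t,0)+\gamma_{12}z_x(t,0)=0,\qquad
\gamma_{21}z(t,L)+\gamma_{22}z_x(t,L)=0.
\end{gathered}
\end{equation}
Here $D=\diag\{d_1,\dots,d_m\}>0$, $B=e_1$, $b_j\in L^2(0,L)$, and the real pairs $(\gamma_{i1},\gamma_{i2})$ are nonzero. The case $\gamma_{11}=0$ is that of \citet{KF22}. The real matrix $Q=(q_{j,k})$ has the cascade structure
\begin{equation}\label{cascade}
q_{j,k}=0\quad(j>k+1),\qquad q_{j+1,j}\neq0\quad(1\le j<m).
\end{equation}

Let $(\varphi_n)_{n\ge1}$ be an orthonormal basis of $L^2(0,L)$ made of eigenfunctions of $-\partial_x^2$ with the above boundary conditions, with eigenvalues $\lambda_1<\lambda_2<\cdots\to+\infty$. Set
\[
z_n(t)=\int_0^L z(t,x)\varphi_n(x)\,dx\in\mathbb R^m,\qquad
\mathcal B_n=\int_0^L\begin{pmatrix}b_1(x)&\cdots&b_N(x)\end{pmatrix}\varphi_n(x)\,dx .
\]
With $u=\col\{u_1,\dots,u_N\}$, two integrations by parts give
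\begin{equation}\label{modes}
\dot z_n=(Q-\lambda_nD)z_n+B\mathcal B_nu,\qquad n\ge1.
\end{equation}
Given a rate $\delta>0$, the number $N\ge1$ is taken so large that
\begin{equation}\label{N}
\Sym(Q)-\lambda_{N+1}D+\delta I_m<0.
\end{equation}
The actuators are subject to the following hypothesis.

\medskip
\noindent\textbf{(H)} The matrix $\mathcal B_{N\times N}=\col\{\mathcal B_1,\dots,\mathcal B_N\}$ is invertible.
\medskip

For row vectors $\bar K_1,\dots,\bar K_N\in\mathbb R^{1\times m}$, the feedback is
\begin{equation}\label{control}
u=Kz^N,\qquad z^N=\col\{z_1,\dots,z_N\},\qquad
K=\mathcal B_{N\times N}^{-1}\diag\{\bar K_1,\dots,\bar K_N\}.
\end{equation}

The closed loop is well posed. Indeed, $D\partial_x^2$ with the given boundary conditions is self-adjoint and bounded above, so it generates an analytic semigroup. The remaining terms are bounded on $L^2$, and a bounded perturbation of such a generator again generates an analytic semigroup \citep[Chapter 3, Corollary 2.2]{Pa83}. Thus every $z^0\in L^2(0,L;\mathbb R^m)$ gives a unique solution that is continuous in $L^2$ for $t\ge0$ and classical for $t>0$.

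\subsection{The problem of stabilization of the slow modes}

Under \eqref{control} we have $\mathcal B_nu=\bar K_nz_n$ for $n\le N$, and hence
\begin{equation}\label{slow}
\dot z_n=(Q-\lambda_nD+B\bar K_n)z_n,\qquad n\le N.
\end{equation}
The aim is to derive all the $\bar K_n$ from one gain for the pair $(Q,B)$. Put
\[
E=d_mI_m-D,\qquad \sigma=\min\{i:d_i=d_{i+1}=\dots=d_m\},\qquad
\bar\sigma=\min\{2\sigma-3,\,2m-4\}.
\]
\citet{KF22} use the coordinates $y_n=T_nz_n$, where
\begin{equation}\label{Tn}
T_n=I_m+\sum_{i=1}^{\bar\sigma}\lambda_n^i\bar T_i,\qquad n\le N,
\end{equation}
and the sum is empty if $\bar\sigma\le0$. They require the coefficients to have the nilpotent form
\begin{equation}\label{form}
(\bar T_i)_{j,k}=0\quad\text{unless}\quad j+\lceil i/2\rceil\le\min\{k,m-1\},
\end{equation}
and to solve the generalized Sylvester equations
\begin{equation}\label{sylvester}
(I_m-BB^\top)\bigl(Q\bar T_i-\bar T_iQ-\bar T_{i-1}E\bigr)=0,\qquad
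1\le i\le\bar\sigma,\qquad \bar T_0=I_m .
\end{equation}
The factor $I_m-BB^\top$ sets the first row to zero.

\section{Transformation and stabilizing law}\label{sec:transformation}

\subsection{Target system and main result}

For $X\in\mathbb R^{m\times m}$, define
\[
\mathcal O(X)=\col\{e_m^\top X^{m-1},\dots,e_m^\top X,\,e_m^\top\}.
\]

\begin{lemma}\label{lem:T}
Assume \eqref{cascade}, and let $X-Q$ be diagonal. Then $T=T(X):=\mathcal O(Q)^{-1}\mathcal O(X)$ is well defined and upper triangular with unit diagonal. In particular, $T$ is invertible and $TB=B$. Moreover,
\begin{equation}\label{key}
(I_m-BB^\top)(QT-TX)=0.
\end{equation}
\end{lemma}

\begin{proof}
If the first nonzero entry of a row vector is in position $k\ge2$, right multiplication by $X$ moves it to position $k-1$ and multiplies it by $q_{k,k-1}$. Hence $\mathcal O(X)$ is upper triangular, with diagonal entries $p_j=q_{j+1,j}\cdots q_{m,m-1}$ for $j<m$ and $p_m=1$. These are nonzero and independent of $X$, which proves the first assertion.

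The equation $\mathcal O(Q)T=\mathcal O(X)$ says that $e_m^\top Q^kT=e_m^\top X^k$ for $0\le k\le m-1$. Therefore
\[
e_m^\top Q^k(QT-TX)=e_m^\top X^{k+1}-e_m^\top X^kX=0,\qquad 0\le k\le m-2.
\]
These vectors $e_m^\top Q^k$ are the last $m-1$ rows of the invertible upper triangular matrix $\mathcal O(Q)$, so they span $V_2$. This is \eqref{key}.
\end{proof}

Lemma~\ref{lem:T} contains all the algebra needed for stabilization. The next lemma shows that it produces exactly the transformation \eqref{Tn}.

\begin{lemma}\label{lem:syl}
Assume \eqref{cascade}. Equations \eqref{sylvester} have exactly one solution of the form \eqref{form}. It consists of the coefficients of the matrix polynomial $\lambda\mapsto T(Q+\lambda E)$, and for this solution
\[
T_n=T(Q+\lambda_nE),\qquad n\le N.
\]
\end{lemma}

\begin{proof}
Write $T(Q+\lambda E)=I_m+\sum_{i\ge1}\lambda^i\bar T_i$. The coefficient of $\lambda^i$ in \eqref{key}, with $X=Q+\lambda E$, is \eqref{sylvester}. We claim that, for $i\ge1$,
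\begin{equation}\label{support}
(\bar T_i)_{j,k}=0\quad\text{unless}\quad j+i\le\min\{k,\sigma-1\}.
\end{equation}
The coefficient of $\lambda^i$ in row $j$ of $\mathcal O(Q+\lambda E)$ is a sum of products of $e_m^\top$ with $i$ factors $E$ and $m-j-i$ factors $Q$. (It is zero if $j+i>m$.) Since $V_kQ\subset V_{k-1}$ and $V_kE\subset V_k$, such a product stays in $V_{j+i}$ as it is formed from left to right. If $j+i\ge\sigma$, the first factor $E$ annihilates it, because $V_\sigma E=\{0\}$. So the coefficients of $\mathcal O(Q+\lambda E)$ have the zero pattern \eqref{support}. Left multiplication by the upper triangular matrix $\mathcal O(Q)^{-1}$ replaces row $j$ by a combination of rows $j,\dots,m$, which preserves this pattern and proves the claim.

Now \eqref{support} implies \eqref{form}. It also shows that $\bar T_i\ne0$ with $i\geq1$ forces $i\le\sigma-2$, and then $i\le2\sigma-4\le\bar\sigma$. Thus the sum \eqref{Tn} omits no nonzero term.

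Finally, suppose that two solutions of the form \eqref{form} differ, and let $\Delta\neq0$ be their difference at the first index where they do. Then $(I_m-BB^\top)(Q\Delta-\Delta Q)=0$, and the last nonzero row of $\Delta$ has an index $j<m$. But row $j+1$ of $Q\Delta-\Delta Q$ equals $q_{j+1,j}e_j^\top\Delta\neq0$, a contradiction.
\end{proof}

We can now state the theorem of \citet{KF22}. Its gains turn \eqref{slow} into the target system
\begin{equation}\label{target}
\dot y_n=H_ny_n,\qquad H_n=Q+BK_Q-\lambda_nd_mI_m,\qquad n\le N.
\end{equation}

\begin{proposition}\label{prop}
Consider \eqref{sys} under \eqref{cascade}. Let $\delta>0$, let $N$ satisfy \eqref{N}, and assume \textup{(H)}. Let $T_n$ be given by \eqref{Tn}, with $\bar T_i$ the unique solution of \eqref{form}--\eqref{sylvester}. Then the LMI
\begin{equation}\label{lmi}
\Sym(QW+BZ)+(\delta-\lambda_1d_m)W<0
\end{equation}
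has a solution $0<W=W^\top\in\mathbb R^{m\times m}$, $Z\in\mathbb R^{1\times m}$. For any such solution, set $K_Q=ZW^{-1}$ and
\begin{equation}\label{gains}
\bar K_n=B^\top\bigl((Q-\lambda_nd_mI_m)T_n+T_n(\lambda_nD-Q)\bigr)+K_QT_n,\qquad n\le N.
\end{equation}
Then there is $M>0$ such that, for every initial state $z^0\in L^2(0,L;\mathbb R^m)$, the solution of \eqref{sys} with the feedback \eqref{control} satisfies
\begin{equation}\label{decay}
\|z(t,\cdot)\|\le Me^{-\delta t}\|z^0\|,\qquad t\ge0.
\end{equation}
\end{proposition}

The admissible initial states include the compatible $H^1$ data of the original statement.

\subsection{Proof of Proposition \ref{prop}}

\noindent\textit{Feasibility.} Choose $a>\lambda_{\max}(\Sym(Q))+\delta-\lambda_1d_m$ and put $S=T(Q-aI_m)$. By Lemma~\ref{lem:T}, $S$ is invertible and $S(Q-aI_m)=QS+BR$ for a row vector $R$. For $W=SS^\top$ and $Z=RS^\top$, the left side of \eqref{lmi} equals
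\[
S\bigl(\Sym(Q)+(\delta-\lambda_1d_m-a)I_m\bigr)S^\top<0.
\]

\medskip
\noindent\textit{Slow modes.} Let $(W,Z)$ now be any solution of \eqref{lmi} with $W>0$. Fix $n\le N$ and put $X_n=Q+\lambda_nE$, so that $T_n=T(X_n)$ by Lemma~\ref{lem:syl}. Formula \eqref{gains} reads $\bar K_n=B^\top(QT_n-T_nX_n)+K_QT_n$. From $T_nB=B$ and \eqref{key} we get
\[
T_n(X_n+B\bar K_n)=T_nX_n+(QT_n-T_nX_n)+BK_QT_n=(Q+BK_Q)T_n.
\]
Subtracting $\lambda_nd_mT_n$ gives $T_n(Q-\lambda_nD+B\bar K_n)=H_nT_n$, so $y_n=T_nz_n$ solves \eqref{target}.

Since $\lambda_n\ge\lambda_1$, \eqref{lmi} implies $\Sym(H_nW)\le-\delta W$, that is, $\Sym(W^{-1}H_n)\le-\delta W^{-1}$. Hence $e^{2\delta t}y_n^\top W^{-1}y_n$ is nonincreasing, and
\begin{equation}\label{slowbound}
|z_n(t)|\le Ce^{-\delta t}|z_n(0)|\quad(n\le N),\qquad
C=\sqrt{|W|\,|W^{-1}|}\,\max_{n\le N}|T_n|\,|T_n^{-1}|\ge1.
\end{equation}
In particular, $|u(t)|\le C|K|e^{-\delta t}\|z^0\|$.

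\medskip
\noindent\textit{Fast modes.} By \eqref{N} and the monotonicity of $\lambda_n$, there is $\mu>\delta$ with $\Sym(Q-\lambda_nD)\le-\mu I_m$ for all $n>N$. Thus $|e^{(Q-\lambda_nD)t}|\le e^{-\mu t}$ for these $n$. Apply variation of constants to \eqref{modes}. Since $\int_0^te^{-\mu(t-s)}e^{-\delta s}\,ds\le e^{-\delta t}/(\mu-\delta)$ and $C\ge1$, we obtain
\[
|z_n(t)|\le Ce^{-\delta t}\Bigl(|z_n(0)|+\frac{|K|\,\|z^0\|}{\mu-\delta}\,|\mathcal B_n|\Bigr).
\]
By \eqref{slowbound}, this also holds for $n\le N$. Take the $\ell^2$ norm over $n\ge1$. The triangle inequality and Parseval's identity give \eqref{decay} with
\[
M=C\biggl(1+\frac{|K|}{\mu-\delta}\Bigl(\sum_{j=1}^N\|b_j\|^2\Bigr)^{1/2}\biggr).
\]
This proves Proposition~\ref{prop}.\qed

\begin{remark}
The formula also gives the exact degree of the transformation, for which \eqref{Tn} allows $\bar\sigma$. By \eqref{support}, $T_n=I_m$ if $\sigma\le2$. If $\sigma\ge3$, the degree is $\sigma-2$. Indeed, for $i=\sigma-2$ only the first row contributes in the proof of Lemma~\ref{lem:syl}, and a product vanishes unless all its $m-\sigma+1$ factors $Q$ precede the first $E$. Hence
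\[
\bar T_{\sigma-2}=p_1^{-1}e_1e_m^\top Q^{m-\sigma+1}E^{\sigma-2}
=\frac{(d_m-d_{\sigma-1})^{\sigma-2}}{q_{2,1}\cdots q_{\sigma-1,\sigma-2}}\;e_1e_{\sigma-1}^\top\neq0.
\]
For $m=\sigma=3$ the scalar is $(d_3-d_2)/q_{2,1}$, as in \citet[Example 3]{KF24}. The corresponding example in \citet{KF22} prints the opposite sign.
\end{remark}

\section{Example}\label{sec:example}

The design can be carried out by hand for the system simulated in \citet{KF22}. There $L=\pi$, $z_x(t,0)=z(t,\pi)=0$, $\lambda_n=(n-\frac12)^2$, $\delta=9$, $N=3$, and
\[
D=\diag\{4,5,6\},\qquad
Q=\begin{pmatrix}10&4&8\\1&10&2\\0&1&20\end{pmatrix},\qquad
\mathcal O(Q+\lambda E)=\begin{pmatrix}1&30+\lambda&402\\0&1&20\\0&0&1\end{pmatrix}.
\]
Thus $T_n=I_3+\lambda_ne_1e_2^\top$. The row sums of $\Sym(Q)$ give $\lambda_{\max}(\Sym(Q))\le25.5$, so \eqref{N} holds and $a=40$ is admissible. We find
\[
S=\begin{pmatrix}1&-80&1200\\0&1&-40\\0&0&1\end{pmatrix},\qquad
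K_Q=RS^{-1}=-\begin{pmatrix}120&5200&100000\end{pmatrix},
\]
and \eqref{gains} becomes
\[
\bar K_n=-\begin{pmatrix}120+3\lambda_n&\ 5200+120\lambda_n+\lambda_n^2&\ 100000+2\lambda_n\end{pmatrix},\qquad n=1,2,3.
\]
These gains give the decay rate $9$ for any $b_1,b_2,b_3$ satisfying (H). The explicit solution of \eqref{lmi} is not chosen to keep the gains small, and Proposition~\ref{prop} allows any other solution in its place.

\section{Conclusion}\label{sec:conclusion}

For the constant-coefficient cascade \eqref{sys}--\eqref{cascade}, the transformation of Kitsos and Fridman is a quotient of two observability matrices. The single identity \eqref{key} yields their Sylvester equations, their target system and a solution of their LMI. Under \eqref{N} and (H), variation of constants then gives their decay estimate. The boundary control problem of \citet{KF24} and the semilinear problem of \citet{KKF23} are not treated here.

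\begin{thebibliography}{99}

\bibitem[Ackermann(1972)]{Ac72}
J. Ackermann. Der Entwurf linearer Regelungssysteme im Zustandsraum. \emph{Regelungstechnik}, 20:297--300, 1972.

\bibitem[Ammar-Khodja et~al.(2011)]{AK11}
F. Ammar-Khodja, A. Benabdallah, M. Gonz\'alez-Burgos and L. de Teresa. Recent results on the controllability of linear coupled parabolic problems: a survey. \emph{Math. Control Relat. Fields}, 1:267--306, 2011.

\bibitem[Boulard and Hayat(2025)]{BH25}
V. Boulard and A. Hayat. F-equivalence for parabolic systems and applications to the stabilization of nonlinear PDE. arXiv:2508.21605, 2025.

\bibitem[Brunovsk\'y(1970)]{Br70}
P. Brunovsk\'y. A classification of linear controllable systems. \emph{Kybernetika}, 6:173--188, 1970.

\bibitem[Coron(2015)]{Co15}
J.-M. Coron. Stabilization of control systems and nonlinearities. In \emph{Proceedings of the 8th International Congress on Industrial and Applied Mathematics}, 17--40. Higher Education Press, Beijing, 2015.

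\bibitem[Datta(1987)]{Da87}
B.~N. Datta. An algorithm to assign eigenvalues in a Hessenberg matrix: single input case. \emph{IEEE Trans. Automat. Control}, 32:414--417, 1987.

\bibitem[Kitsos and Fridman(2022)]{KF22}
C. Kitsos and E. Fridman. Internal stabilization of an underactuated linear parabolic system via modal decomposition. arXiv:2202.08801, 2022.

\bibitem[Kitsos and Fridman(2024)]{KF24}
C. Kitsos and E. Fridman. Stabilization of underactuated linear coupled reaction-diffusion PDEs via distributed or boundary actuation. \emph{IEEE Trans. Automat. Control}, 69:4183--4198, 2024. arXiv:2206.01977.

\bibitem[Kitsos et~al.(2023)]{KKF23}
C. Kitsos, R. Katz and E. Fridman. Internal stabilization of three interconnected semilinear reaction-diffusion PDEs with one actuated state. arXiv:2304.01548, 2023.

\bibitem[Miminis and Paige(1982)]{MP82}
G.~S. Miminis and C.~C. Paige. An algorithm for pole assignment of time invariant linear systems. \emph{Internat. J. Control}, 35:341--354, 1982.

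\bibitem[Pazy(1983)]{Pa83}
A. Pazy. \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, New York, 1983.

\bibitem[Sontag(1985)]{So85}
E.~D. Sontag. An introduction to the stabilization problem for parametrized families of linear systems. \emph{Contemp. Math.}, 47:369--400, 1985.

\bibitem[Triggiani(1975)]{Tr75}
R. Triggiani. On the stabilizability problem in Banach space. \emph{J. Math. Anal. Appl.}, 52:383--403, 1975.

\end{thebibliography}

\end{document}
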